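# Single-Pull Restless Bandits Without a Population Model: Optimal Local Index Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

In a single-pull restless multi-armed bandit (SPRMAB), each arm can be activated at most once in $T$ periods. Existing guarantees for this model rest on a linear program over the whole population of arms. The Gittins and Whittle indices need no such program because they are *local*: an arm's index is computed from its own model alone. We determine how well local indices can perform in SPRMABs, measured by the worst-case ratio between the optimal gain over no intervention and the gain of the index policy.

The best ratio of a deterministic local index is exactly $(1+\sqrt{4T-3})/2$. It is attained by an arm's current gain minus a fixed fraction of its value of waiting. The finite-horizon Whittle index has ratio at least $T$. With randomization, the best ratio is $(1+o(1))\ln T$. In the discounted model with arms started in steady state, a local index has ratio below $2.62$. These guarantees hold for arbitrary heterogeneous arms, every population size and every budget. If two pulls per arm are allowed, no local index has a finite ratio.

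**Keywords:** restless multi-armed bandits, single-pull constraint, local index, optimal stopping, approximation ratio

## 1 Introduction

A restless multi-armed bandit (RMAB) [1] consists of $N$ independent Markov decision processes (MDPs), called arms, of which a planner may activate at most $K$ per period. The usual heuristics are index policies, which score every arm and activate those with the highest scores.

Xiong et al. [2] introduced SPRMABs for programs in which a beneficiary can be served only once. They encode this constraint with *dummy states*, which an arm enters after its pull. They derive an index from the linear program (LP) of the expanded system, and state a per-arm optimality gap of $\tilde O(\rho^{-1/2})$ when the population and budget are replicated $\rho$ times.

This index gives up a basic feature of the indices of Gittins [3] and Whittle [1]. An arm's LP-based score depends on the models of all the other arms, so it can change whenever someone enrolls. Xiong et al. also test Whittle indices computed on the dummy-state system. These do well on some of their instances and poorly on others, and come without a guarantee. This leaves open whether the weakness lies in Whittle's formula or in scoring arms separately at all. We therefore ask:

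> *How well can an index policy for SPRMABs perform if each arm's index is computed from that arm's model alone?*

To our knowledge, this question has not been studied. Our contributions are as follows.

- **Optimal Deterministic Index.** The *impatient index* needs one optimal-stopping recursion per arm and has ratio $\varphi_T:=(1+\sqrt{4T-3})/2$. For every $T\ge2$, no deterministic local index does better (Theorem 1).
- **Optimal Randomized Index.** The *ladder index* has ratio at most $\ln T+3$. Every randomized local index has ratio at least $\ln T-4\ln\ln T-3$, so the leading term is exact (Theorem 2).
- **Role of the Assumptions.** With discounting and a stationary start, the impatient index has a constant ratio (Theorem 3). With two pulls per arm, no local index has any finite ratio (Proposition 2).

The guarantees compare against the optimal adaptive policy. They require no replication, indexability or mixing condition, and they do not depend on the scale of the rewards.

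## 2 Motivating Domains and Examples

The applications in [2] include service calls to mothers in a mobile health program and the assignment of monitors in a maternity ward. The deployed call system ranks beneficiaries by Whittle indices [4]. In both settings people keep arriving, and a population LP needs a forecast of who they will be.

A local index needs no forecast, since each person's score table can be computed once, at enrollment. A person who enrolls later can be modeled as an arm for which a pull has no effect until then. Our indices never pull such an arm early. Theorems 1 and 2 therefore hold even against a planner who knows all future enrollments.

## 3 System Model and Problem Formulation

Arm $n$ has a finite state space, a kernel $P_n(s,a,s')$, real rewards $r_n(s,a)$ for $a\in\{0,1\}$, and an initial distribution. Arms evolve independently and their states are observed. The horizon is $T\ge2$. At most $K$ arms are pulled per period, and no arm is pulled twice.

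Let $w_{n,t}(s)$ be the expected reward of arm $n$ in periods $t,\dots,T$ from state $s$ without a pull, with $w_{n,T+1}=0$. The *gain* of pulling it at $(s,t)$ is

$$g_{n,t}(s)=r_n(s,1)-r_n(s,0)+\sum_{s'}\big(P_n(s,1,s')-P_n(s,0,s')\big)\,w_{n,t+1}(s').$$

Generate in advance the passive path $(X_{n,t})_t$ that arm $n$ follows until it is pulled. Let $\xi$, independent of these paths, generate the post-pull transitions and the policy's coins. A policy then defines pull times $\sigma_n\in\{1,\dots,T,\infty\}$. They are stopping times of the filtration $\mathcal F_t$ generated by $\xi$ and all passive paths up to time $t$.

A function written without its state argument is evaluated on the passive path, and every quantity at time $\infty$ is zero. By the Markov property, a policy's expected reward exceeds that of never pulling by

$$\Gamma=\mathbb E\sum_n g_{n,\sigma_n}.$$

Let $\mathrm{OPT}$ be the maximum of $\Gamma$ over all feasible policies.

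For a single arm we drop $n$ and write $(Pf)(s)=\sum_{s'}P_n(s,0,s')f(s')$. Its value without competition, $V_t$, and its value of waiting, $C_t$, are defined by

$$V_{T+1}=0,\qquad C_t=PV_{t+1},\qquad V_t=\max\{g_t,C_t\}.\tag{1}$$

Both are nonnegative.

**Definition 1 (Local index).** A *deterministic local index* assigns to each single-arm MDP a function $I_t(s)$, which may also depend on $N$, $K$ and $T$. A *randomized local index* assigns a distribution over such functions, and the arms draw independently. In each period the policy pulls the $K$ unpulled arms with the largest positive indices, or all unpulled arms with positive index if there are fewer. Ties are broken by arm label.

**Definition 2 (Ratio).** The *ratio* of an index is the least $c\ge1$ such that $\mathrm{OPT}\le c\,\Gamma$ on all instances with horizon $T$. It is infinite if no such $c$ exists.

When rewards are nonnegative, a ratio for the gain implies the same ratio for the total reward.

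### 3.1 Existing Index Policies and Failure Examples

Any deterministic sequence $(g_1,\dots,g_T)$ is the gain sequence of a *clock arm*. Its state counts time, its passive reward is zero, and a pull in state $t$ earns $g_t$.

**Example 1 (Late peak).** For $M>1$, a late-peak arm has gains $(1,\dots,1,M)$. It can be realized as a clock arm, or with only two states. In the two-state version, the arm rests in state $0$ with reward $0$. A pull earns $M$ and moves it to state $1$, where it earns $1-M$ and returns to $0$. The delayed cost falls outside the horizon only for a pull at time $T$.

**Proposition 1.** *A policy that always uses as much budget as possible has infinite ratio. If idling is allowed as in Definition 1, the finite-horizon Whittle index and the Q-difference index of the dummy-state system have ratio at least $T$.*

*Proof.* A policy of the first kind pulls a lone late-peak arm immediately. It gains $1$ instead of $M$, and $M$ is arbitrary.

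For $t<T$, the Q-difference of a late-peak arm is $g_t-C_t=1-M<0$. Its Whittle index is not positive either, because under any charge $\lambda\ge0$ per pull, waiting is strictly better: $1-\lambda<(M-\lambda)^+$. With $KT$ such arms, $\Gamma\le KM$ and $\mathrm{OPT}=K(T-1+M)$. Now let $M\downarrow1$. ∎

### 3.2 Challenge for Designing a Local Index

A late-peak arm should wait if period $T$ is free, and should be pulled early if period $T$ is crowded. A local index cannot tell which is the case. For stochastic arms this dilemma recurs along the path, at gains of arbitrarily different magnitudes. Even a finite ratio is not automatic.

**Proposition 2.** *If each arm may be pulled twice, every deterministic or randomized local index has infinite ratio, already for $T=3$ and $K=1$.*

## 4 Proposed Method

A single-pull arm that waits in vain was displaced by arms with higher indices, and the policy collects their gains. Both of our indices use those gains to pay for the missed opportunity.

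### 4.1 The Impatient and Ladder Index Policies

**Definition 3 (Impatient index).** For $\alpha\in(0,1]$, let

$$I_t(s)=g_t(s)-\alpha\,C_t(s).$$

The choice $\alpha=1$ is the Q-difference index. A smaller $\alpha$ deliberately undervalues waiting.

For the randomized index, define for $c>0$

$$h^c_t(s)=\Pr\big(g_u\ge c\text{ for some }u>t\ \big|\ X_t=s\big).$$

Waiting for a gain of at least $c$ is worth at least $c\,h^c_t(s)$ to an arm that faces no competition.

**Algorithm 1: Ladder index** (run separately for each arm)

1. With probability $1/(1+\ln T)$, use *patient mode*: set $L_t(s)=C_t(s)$.
2. Otherwise use *ladder mode*: draw $U$ uniformly from $[0,1)$, let $\Lambda=\{T^{U+k}:k\in\mathbb Z\}$, and set $L_t(s)=\max_{c\in\Lambda}c\,h^c_t(s)$.
3. Set $I_t(s)=g_t(s)$ if $g_t(s)\ge L_t(s)$, and $I_t(s)=0$ otherwise.

In step 2 it suffices to consider, for each positive gain value, the largest point of $\Lambda$ not exceeding it. Each such point costs one backward recursion.

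### 4.2 Exact and Asymptotic Optimality

**Theorem 1.** *Let $T\ge2$.*

*(a) The impatient index has ratio at most $\max\{1/\alpha,\ 1+\alpha(T-1)\}$. For $\alpha=1/\varphi_T$, this equals $\varphi_T=(1+\sqrt{4T-3})/2$.*

*(b) Every deterministic local index has ratio at least $\varphi_T$, even if the budget $K$ is fixed in advance.*

**Remark 1.** For $T=2$, the optimal ratio is the golden ratio. Part (a) and Proposition 1 together show that the Q-difference index has ratio exactly $T$. Part (b) needs only arms with at most two states. For indices that do not use $N$, it also holds on populations of identical clock arms with nonnegative rewards, and hence for total reward as well.

**Theorem 2.** *Let $T\ge2$.*

*(a) The ladder index has ratio at most $\ln T+3$.*

*(b) Every randomized local index has ratio at least $\ln T-4\ln\ln T-3$, even if $K$ is fixed in advance.*

**Remark 2.** For fixed $T$, the hard instances in both theorems are $K$-fold replications of finitely many instances with budget one. For a given index, one of these is hard for infinitely many $K$. The lower bounds therefore persist in the regime $\rho\to\infty$ of [2].

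These instances concentrate the large gains in a few late periods. Such congestion does not build up if the population is in equilibrium when the program starts. Consider an infinite horizon with discount factor $\beta\in(0,1)$. Then $g_t=\beta^{t-1}g$ for a time-independent function $g$. Let $V$ be the solution of $V=\max\{g,\beta PV\}$, and put $V_t=\beta^{t-1}V$ and $C_t=PV_{t+1}$. The impatient index now ranks arms by the static score $g-\alpha\beta PV$.

**Theorem 3.** *Consider the discounted model with any $\beta\in(0,1)$.*

*(a) If every arm starts from a stationary distribution of its passive chain, the impatient index with $\alpha=(3-\sqrt5)/2$ has ratio at most $(3+\sqrt5)/2<2.62$.*

*(b) If initial states are arbitrary, every deterministic or randomized local index has infinite ratio.*

Proposition 2 and the three theorems are proved in Appendix B.

## 5 Numerical Illustration

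Table 1 gives exact gains on late-peak arms with $T=13$ and $K=1$, where $\varphi_T=4$. Each existing rule fails badly in either the sparse or the crowded case, and the impatient index balances the two losses.

| Policy | 1 arm, $M=3$ | 1 arm, $M=50$ | 13 arms, $M=2$ | 13 arms, $M=4$ |
|---|---|---|---|---|
| Optimal | 3 | 50 | 14 | 16 |
| Always use the budget | 1 | 1 | 14 | 16 |
| Whittle or Q-difference, with idling | 3 | 50 | 2 | 4 |
| Impatient, $\alpha=1/4$ | 1 | 50 | 14 | 4 |

*Table 1: Exact gains on Example 1.*

The guarantee of the ladder index becomes better than $\varphi_T$ at $T=39$. We have run no simulations and make no claim about typical performance on field data.

## 6 Conclusions

In SPRMABs, scoring each arm separately costs a worst-case factor of exactly $\varphi_T$, or $(1+o(1))\ln T$ with randomization. The single-pull constraint is what makes this factor finite. We have not determined the second-order term in Theorem 2, whose lower bound is informative only for large $T$. The best constant in Theorem 3(a) also remains open.

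## A Related Work

**Population-based policies.** LP-based policies are asymptotically optimal for finite-horizon RMABs [5, 6], and Gaussian corrections improve the rate on degenerate instances [7]. For SPRMABs, the population LP also gives a constant ratio without replication. Let each arm independently request a pull according to the dummy-state LP, and serve the $K$ best requests in each period. The standard correlation-gap bound [8] then gives ratio $e/(e-1)$. The growth in $T$ in our theorems is thus caused by locality.

**Guarantees for indices.** The closest work is by Guha, Munagala and Shi [9]. For two-state feedback bandits, they prove a factor $2$ for a thresholded Whittle index and a $1+\Omega(1)$ lower bound for all index policies. They also exhibit an $\Omega(N)$ gap for Whittle's index in a replenishment problem, and Ghosh et al. [10] give further failures of that index. Baek et al. [11] measure improvement over no intervention, as we do, and analyze a decomposed Q-difference policy on two-state arms. Our upper bounds cover arbitrary single-pull arms, and our lower bounds match them over all local indices.

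**Online algorithms.** Our rates parallel those of online search [12], where the deterministic and randomized ratios are the square root and the logarithm of a known price range. The lower bound in Theorem 2 embeds that problem's rising price sequence. Here no price range is known or bounded, and the horizon takes its place through congestion. Randomly shifted geometric grids are a standard device; see, for example, [13]. Splitting each gain into two accounts, and comparing with a run in which one participant is deleted, are ideas from online matching [14]. Limits of local priority rules have also been studied in machine scheduling [15].

## B Missing Proofs

Throughout, $\tau_n$ is the pull time of arm $n$ under the index policy, and $\sigma_n$ is its pull time under an optimal policy on the same passive paths.

### B.1 Proof of Proposition 2

For $j=1,2$, define type $j$ as follows. The state records the time and past pulls, and passive rewards are zero. A pull in period 1 or 2 earns $-2$. A pull in period 3 earns $3$ if the arm was pulled in period $j$, and $0$ otherwise.

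Suppose the ratio is $c<\infty$, and let $N$ be even. Take one arm of type $j$ and $N-1$ arms whose pulls have no effect. Then $\mathrm{OPT}=1$. The realized gain is at most $1$, and it is positive only if the type-$j$ arm is pulled in period $j$. So, with probability at least $1/c$, that arm's index in its never-pulled state at time $j$ is positive.

Now take $N/2$ arms of each type. As $N\to\infty$, with probability tending to one at least two arms of each type draw such an index. On that event there is a pull in both period 1 and period 2, so the gain is at most $-1$. The gain never exceeds $3$. Hence $\Gamma<0<\mathrm{OPT}$ for large $N$, a contradiction. ∎

### B.2 Proof of Theorem 1

#### B.2.1 Upper bound

Define

$$a_{n,t}=I_{n,t}^+\,\mathbf 1\{\tau_n\ge t\},\qquad B_t=\sum_{n:\tau_n=t}I_{n,t},\qquad Z=\mathbb E\sum_nC_{n,\tau_n}.$$

Since $g=I+\alpha C$,

$$\Gamma=\sum_t\mathbb EB_t+\alpha Z.\tag{2}$$

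Moreover, $B_t$ is the largest sum of at most $K$ of the numbers $a_{n,t}$. Thus, for each integer $j\ge0$ and each set $A$ of at most $jK$ arms,

$$\sum_{n\in A}a_{n,t}\le jB_t.\tag{3}$$

Fix an arm and drop $n$.

**Lemma 1.** *On $\{\tau\ge t\}$, we have $C_t\le\mathbb E\big[C_\tau+\sum_{u>t}a_u\mid\mathcal F_t\big]$.*

*Proof.* Use backward induction. The claim holds at $t=T$ because $C_T=0$, and it is immediate on $\{\tau=t\}$. On $\{\tau>t\}$, since $\alpha\le1$ and $C_{t+1}\ge0$,

$$V_{t+1}=C_{t+1}+(g_{t+1}-C_{t+1})^+\le C_{t+1}+a_{t+1}.$$

Apply the induction hypothesis to $C_{t+1}$ and use $C_t=\mathbb E[V_{t+1}\mid\mathcal F_t]$. ∎

On $\{\sigma=t\le\tau\}\in\mathcal F_t$ we have $g_t\le a_t+\alpha C_t$. Lemma 1 therefore gives

$$\mathbb E[g_\sigma;\ \sigma\le\tau]\le\mathbb Ea_\sigma+\alpha\,\mathbb E\sum_{u>\sigma}a_u+\alpha\,\mathbb E[C_\tau;\ \sigma\le\tau].$$

By (1), $V_t$ is a nonnegative supermartingale that dominates $g_t$. Optional stopping on each event $\{\tau=t<\sigma\}\in\mathcal F_t$ gives

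$$\mathbb E[g_\sigma;\ \tau<\sigma]\le\mathbb E[C_\tau;\ \tau<\sigma].$$

Add these two inequalities and sum over the arms. At most $K$ arms have $\sigma_n=t$, and at most $(t-1)K$ have $\sigma_n<t$. By (3),

$$\mathrm{OPT}\le\sum_t\big(1+\alpha(t-1)\big)\mathbb EB_t+Z.$$

Comparing with (2) gives the ratio $\max\{1/\alpha,1+\alpha(T-1)\}$. Since $\varphi_T(\varphi_T-1)=T-1$, both terms equal $\varphi_T$ when $\alpha=1/\varphi_T$. ∎

#### B.2.2 Lower bound

Fix $K$, and let $N=KT$ and $M=\varphi_T$. An unpulled late-peak arm has a deterministic path, so the index assigns it numbers $I_1,\dots,I_T$.

Suppose first that $I_t\le0$ for all $t<T$. With $N$ late-peak arms,

$$\Gamma\le KM,\qquad \mathrm{OPT}=K(T-1+M)=\varphi_T\,KM.$$

Otherwise, let $t<T$ be the first period with $I_t>0$. Take $K$ late-peak arms and $N-K$ one-state filler arms with gain $-M$ in every period. No late-peak arm is pulled before $t$, and exactly $K$ arms are pulled at $t$. If $j$ late-peak arms are left out at $t$, then $j$ fillers are pulled. Hence

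$$\Gamma\le(K-j)+jM-jM\le K,\qquad \mathrm{OPT}=KM=\varphi_TK.$$

In both cases the ratio is at least $\varphi_T$. The fillers serve only to keep $N$ the same in the two instances. ∎

### B.3 Removing One Arm

Call the set of unpulled arms the *pool*. Let the *cutoff* $p_t$ be the $K$-th largest positive index in the pool at time $t$, or $0$ if there are fewer than $K$ positive indices. Let $p^{-n}_t$ be the cutoff in the run with arm $n$ deleted. Let $\mathcal H_n$ consist of the passive paths and index functions of all other arms. It determines $p^{-n}$ and is independent of arm $n$'s path and index function.

**Lemma 2.** *Fix the index functions.*

*(i) If two runs on the same paths have nested pools at some time, their pools stay nested, and the smaller pool has the weakly smaller cutoff. In particular, $p^{-n}_t\le p_t$.*

*(ii) There are sets of states $D_t$, determined by $\mathcal H_n$ and arm $n$'s index function, such that $\tau_n=\min\{t:X_{n,t}\in D_t\}$ and*

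$$\{s:I_{n,t}(s)>p_t^{-n}\}\subseteq D_t\subseteq\{s:I_{n,t}(s)>0\}.$$

*Proof.* An arm passed over in the smaller pool has a nonpositive index or at least $K$ arms ahead of it. It is then also passed over in the larger pool. The cutoff is monotone in the pool, which proves (i).

In a period in which arm $n$ is not selected, its presence does not change the selection. So, up to time $\tau_n$, the other arms in the pool are exactly those of the run without $n$. Let $D_t$ be the set of states in which $n$ would be selected against them. This proves (ii). ∎

### B.4 Proof of Theorem 2

#### B.4.1 One arm against fixed cutoffs

Fix arm $n$, condition on $\mathcal H_n$, and drop $n$ where possible. Put

$$q=\max_tp_t^{-n},\qquad G=\max\{g_t:\ g_t>p_t^{-n}\},$$

with $G=0$ if the set is empty. The arm does not know $q$. We show that patient mode collects the part of its gain above $q$, and ladder mode collects a $1/\ln T$ share of the part between $q/T$ and $q$.

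Given the arm's index function, let $y_t(s)$ be its expected gain if it is unpulled and in state $s$ at time $t$. By Lemma 2, $y_t=g_t$ on $D_t$ and $y_t=Py_{t+1}$ off $D_t$, with $y_{T+1}=0$. Let $V^q_t$ solve (1) with $(g_t-q)^+$ in place of $g_t$.

**Lemma 3.** *In patient mode, $y_t\ge V_t^q$.*

*Proof.* Backward induction in (1) gives $V_t-q\le V^q_t\le V_t$. We prove the lemma by a second backward induction.

If $s\in D_t$, then $g_t(s)\ge C_t(s)$, so $y_t(s)=V_t(s)\ge V^q_t(s)$.

If $s\notin D_t$, then $I_t(s)\le q$, so $g_t(s)\le q$ or $g_t(s)<C_t(s)$. In either case,

$$(g_t(s)-q)^+\le(C_t(s)-q)^+\le PV^q_{t+1}(s).$$

Thus $V_t^q(s)=PV^q_{t+1}(s)\le Py_{t+1}(s)=y_t(s)$. ∎

**Lemma 4.** *In ladder mode, suppose $q>0$, and let $b$ be the unique point of $\Lambda$ in $(q/T,q]$. Given $\Lambda$, the arm's expected gain is at least $b\Pr(G\ge b)$.*

*Proof.* Let

$$H^c_t(s)=\Pr\big(g_u\ge c\text{ and }g_u>p_u^{-n}\text{ for some }u\ge t\ \big|\ X_t=s\big),$$

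with $H^c_{T+1}=0$. Then $PH^c_{t+1}\le h^c_t$, with equality when $c>q$. We show by backward induction that $y_t\ge cH^c_t$ for all $c\in\Lambda$ with $c\ge b$. Fix such a $c$ and a state $s$.

*Case 1: $s\in D_t$.* Here $y_t(s)=g_t(s)\ge L_t(s)$. If $c\le g_t(s)$, the claim is immediate. Otherwise,

$$cH_t^c(s)=cPH^c_{t+1}(s)\le c\,h_t^c(s)\le L_t(s).$$

*Case 2: $s\notin D_t$, and $g_t(s)<c$ or $g_t(s)\le p_t^{-n}$.* Here $H^c_t(s)=PH^c_{t+1}(s)$ and $y_t(s)=Py_{t+1}(s)$, so the induction hypothesis applies.

*Case 3: $s\notin D_t$, $g_t(s)\ge c$ and $g_t(s)>p_t^{-n}$.* Lemma 2 forces $g_t(s)<L_t(s)$. So some $c'\in\Lambda$ satisfies $c'h_t^{c'}(s)>g_t(s)\ge c$. Then $c'>b$, and hence $c'\ge Tb>q$. The induction hypothesis for $c'$ gives

$$y_t(s)=Py_{t+1}(s)\ge c'PH^{c'}_{t+1}(s)=c'h_t^{c'}(s)>c\ge cH_t^c(s).$$

Taking $t=1$ and $c=b$ proves the lemma. ∎

#### B.4.2 Upper bound

If $q>0$, the point $b$ has density $1/(b\ln T)$ on $(q/T,q]$ and is independent of $G$. So the expected gain in ladder mode is at least

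$$\frac1{\ln T}\int_{q/T}^q\Pr(G\ge b)\,db=\frac{\mathbb EW}{\ln T},\qquad W:=\big(\min\{G,q\}-q/T\big)^+.$$

The bound also holds if $q=0$, since then $W=0$ and the policy only makes pulls with positive gain. Averaging over the two modes gives

$$(1+\ln T)\,\mathbb Eg_\tau\ge\mathbb EV_1^q+\mathbb EW.\tag{4}$$

For every $t$ and every path,

$$g_t\le p_t^{-n}+q/T+(g_t-q)^++W.\tag{5}$$

This is clear if $g_t\le p_t^{-n}$. Otherwise $g_t\le G$, so $\min\{g_t,q\}\le q/T+W$, and (5) follows from $g_t=(g_t-q)^++\min\{g_t,q\}$.

Given $\mathcal H_n$ and the optimal policy's randomness $\xi$, the time $\sigma$ is a stopping time of the arm's own path. Hence $\mathbb E(g_\sigma-q)^+\le\mathbb EV_1^q$. Apply (5) at time $\sigma$, use (4), remove the conditioning, and sum over the arms. The optimal policy makes at most $K$ pulls per period, and $p_t^{-n}\le p_t$. Therefore

$$\mathrm{OPT}\le(1+\ln T)\,\Gamma+\mathbb E\Big[K\sum_tp_t+KT\cdot\frac{\max_tp_t}{T}\Big].$$

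Every pulled arm has gain equal to its index, so the policy collects at least $Kp_t$ in period $t$. The last expectation is thus at most $2\Gamma$. ∎

#### B.4.3 Lower bound

Let $\ell=\ln T$ and $a=\ln\big(T/(2\ell^4)\big)$. We show that the ratio is at least $a-2$, which implies the theorem. This is trivial if $a\le2$. Otherwise $T\ge3$, so $\ell>1$ and $a<\ell$. Define

$$\theta=1-\frac1\ell,\qquad m=\lfloor(\ell-1)a\rfloor+1,\qquad\gamma_k=\theta^{m-k},\qquad n_k=\lceil\ell^3/\gamma_k\rceil\quad(1\le k\le m).$$

The $\gamma_k$ increase to $1$, and the $n_k$ are nonincreasing. Since $1/\theta\le e^{1/(\ell-1)}$,

$$\sum_kn_k\le2\ell^4\theta^{-(m-1)}\le2\ell^4e^a=T.$$

We can therefore reserve consecutive blocks of periods with sizes $n_1,\dots,n_m$, in that order. Label the periods of block $k$ by $\mathbb Z_{n_k}$.

**Types.** For $x\in\prod_k\mathbb Z_{n_k}$, type $x$ is a clock arm. Its *own period* in block $k$ is $x_k$, where its gain is $\gamma_k$. Its gain in every other period is $-1$. Filler arms always have gain $-1$. Call a pull with gain $-1$ *stray*. Every instance below is padded with fillers to $N=Kn_1$ arms.

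For a non-filler arm, let $J$ be the first block in which its index at its own period is positive, with $J=\infty$ if there is none. Let $f_j=\Pr(J=j)$ for a uniformly random type. Then $\sum_{j\le m}f_j\le1$.

**Populations.** Fix $k$ and draw $x$ uniformly. For each $i=0,\dots,n_k-1$, include $K$ arms of type

$$(x_1+i,\dots,x_k+i,\ x_{k+1},\dots,x_m).$$

Each of these types is uniformly distributed. Their own periods are distinct in each block $j\le k$ and coincide in each block $j>k$. Pulling every non-filler arm in block $k$ shows that $\mathrm{OPT}\ge Kn_k\gamma_k$.

**Gain of the index policy.** Divide the non-stray pulls into three groups.

1. Pulls in blocks $j>k$ gain at most $K\sum_{j>k}\gamma_j\le K\ell$ in total.
2. Pulls of an arm in its block $J\le k$ gain at most $Kn_k\sum_{j\le k}f_j\gamma_j$ in expectation. This uses locality: the law of $J$ depends only on the arm's type.
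3. Any other pulled arm was rejected, despite a positive index, at its own period in a block $J\le k$. In that period $K$ arms were pulled, and exactly $K$ arms own it. So the number of rejected owners is at most the number of stray pulls in that period. Each rejected owner later gains at most $1$, so the stray pulls cancel the gain of this group.

If the ratio is $c<\infty$, averaging over $x$ and dividing by $Kn_k\gamma_k\ge K\ell^3$ gives

$$\frac1c\le\sum_{j\le k}f_j\theta^{k-j}+\frac1{\ell^2}.$$

Average this over $k=1,\dots,m$. Using $\sum_{i\ge0}\theta^i=\ell$ and $m/\ell\ge a-1$, we obtain

$$\frac1c\le\frac\ell m+\frac1{\ell^2}\le\frac1{a-1}+\frac1{(a-1)^2}\le\frac1{a-2}.\qquad∎$$

### B.5 Proof of Theorem 3

#### B.5.1 Expected cutoffs decrease

Indices and cutoffs include the factor $\beta^{t-1}$. Put $z_t=\mathbb Ep_t/(1-\alpha)$.

Start a second run at time 2 with all arms unpulled. By Lemma 2(i), its cutoff at time $t+1$ is at least $p_{t+1}$. The joint passive process is stationary and the ranking is time-independent, so this cutoff has the law of $\beta p_t$. Hence $z_{t+1}\le z_t$.

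#### B.5.2 A supermartingale for each arm

Fix arm $n$. Given $\mathcal H_n$, let $Y_t(s)$ be the expectation of $V_\tau$ when the arm is unpulled and in state $s$ at time $t$. Then $Y_t=V_t$ on $D_t$ and $Y_t=PY_{t+1}$ off $D_t$. Optional stopping gives $0\le Y_t\le V_t$. It follows that $Y_t\ge PY_{t+1}$ everywhere. Moreover,

$$g_t-Y_t\le p_t^{-n}+\alpha P(V_{t+1}-Y_{t+1}).$$

Indeed, the left side is nonpositive on $D_t$. Off $D_t$, we have $g_t\le p_t^{-n}+\alpha PV_{t+1}$ and $Y_t\ge\alpha PY_{t+1}$.

Let $\bar Y_t(s)$ be the average of $Y_t(s)$ over $\mathcal H_n$, and let $d_t=\max_s\big(V_t(s)-\bar Y_t(s)\big)$. Averaging the two inequalities above and using $p_t^{-n}\le p_t$ gives

$$C_t-\bar Y_t\le d_{t+1},\qquad g_t-\bar Y_t\le(1-\alpha)z_t+\alpha d_{t+1}.$$

Since $V_t=\max\{g_t,C_t\}$, we get $d_t\le\max\{z_t,d_{t+1}\}$. The $z_t$ are nonincreasing, and $d_t\to0$ by discounting. Iterating yields $d_t\le z_t$, and therefore

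$$g_t\le V_t\le\bar Y_t+z_t.\tag{6}$$

#### B.5.3 Total bound

The process $\bar Y_t(X_{n,t})$ is a nonnegative $\mathcal F_t$-supermartingale. By independence of the arms, its initial expectation is $\mathbb EV_{n,\tau_n}$. Apply (6) at $\sigma_n$ and sum over the arms:

$$\mathrm{OPT}\le\mathbb E\sum_nV_{n,\tau_n}+K\sum_tz_t.$$

Let $B=\mathbb E\sum_nI_{n,\tau_n}$ and $Z=\mathbb E\sum_nC_{n,\tau_n}$, so that $\Gamma=B+\alpha Z$. A pulled arm has $I>0$, and hence $V=\max\{I+\alpha C,C\}\le I+C$. Also, $K\sum_t\mathbb Ep_t\le B$. Consequently,

$$\mathrm{OPT}\le\Big(1+\frac1{1-\alpha}\Big)B+Z.$$

For $\alpha=(3-\sqrt5)/2$, the coefficient of $B$ equals $1/\alpha=(3+\sqrt5)/2$. The right side is then $\Gamma/\alpha$, which proves (a).

For (b), fix $T$ and take the arms of Section B.4.3. Multiply their pull rewards at time $t\le T$ by $\beta^{-(t-1)}$, and let them enter an absorbing state with zero rewards after time $T$. Their discounted gains up to time $T$ are the original gains, and later gains are zero. The same proof gives a ratio of at least $\ln T-4\ln\ln T-3$. Since $T$ is arbitrary, the ratio is infinite. ∎
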